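# A sharp threshold for learning Schrödinger bridges from samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Schrödinger bridge is commonly learned from $n$ samples of each marginal by solving the empirical Schrödinger system, either with Sinkhorn's algorithm or by minimizing a fixed-point residual over a function class. We determine how many samples this takes, for a Brownian reference and every pair of log-concave marginals on $\mathbb R^d$. Let $I$ be the mutual information between the endpoints of the bridge. If $\log n$ exceeds $I$ by $\sqrt d$ times a logarithmic factor, then every function with small empirical residual yields accurate potentials and an accurate sampler, whatever class it comes from. If $\log n$ falls short of $I$ by a large multiple of $\sqrt d$, no function does. Below the threshold, the averaged empirical plan approximates the bridge at a larger noise level, the one whose mutual information is about $\log n$. The main tool is a new concentration inequality: the information density of the bridge fluctuates by $O(\sqrt d)$, uniformly in the marginals and the noise level.

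## 1 Introduction

Given probability densities $\mu,\nu$ on $\mathbb R^d$ and a horizon $T>0$, the Schrödinger bridge problem asks for the process $(Z_t)_{t\le T}$ with $Z_0\sim\mu$ and $Z_T\sim\nu$ whose law $P^\star$ has the least entropy relative to Brownian motion. Let
$$q(x,y)=(2\pi T)^{-d/2}e^{-|x-y|^2/(2T)}.$$
For marginals with finite entropies and second moments, $P^\star$ is Markov and is a mixture of Brownian bridges. Its endpoint law $\pi^\star$ is the unique minimizer of
$$\frac12\int|x-y|^2\,d\gamma+T\,\mathrm{KL}(\gamma\,\|\,\mu\otimes\nu)\tag{1.1}$$
over couplings $\gamma$ of $\mu$ and $\nu$. It has the form
$$\pi^\star=p\cdot\mu\otimes\nu,\qquad p(x,y)=\frac{q(x,y)}{D^\star(x)\,g^\star(y)},\tag{1.2}$$
where $\log D^\star\in L^1(\mu)$, $\log g^\star\in L^1(\nu)$, and
$$D^\star(x)=\int\frac{q(x,y)}{g^\star(y)}\,\nu(dy),\qquad g^\star(y)=\int\frac{q(x,y)}{D^\star(x)}\,\mu(dx).\tag{1.3}$$
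See [22, Appendix A] and [23, Section 3.1].

Belomestny, Naumov, Puchkin and Suchkov [4] eliminate $D^\star$ from (1.3) and estimate $g^\star$ by minimizing an empirical fixed-point residual over a class $\mathcal G$. They bound the population residual through the entropy of $\mathcal G$, for compactly supported $\mu$ and sub-Gaussian $\nu$. They leave open the error of the potential itself, and heavier tails. Behind both lies a basic question. How many samples does this method need to recover the bridge, and how does the answer depend on $\mathcal G$?

We show that for log-concave marginals the answer does not depend on $\mathcal G$, provided that the class can fit the data. It is $\log n\approx I$, where $I=\mathrm{KL}(\pi^\star\|\mu\otimes\nu)$.

**Contributions.**

- We prove matching upper and lower bounds that place the transition at $\log n=I+\widetilde O(\sqrt d)$, for each pair of log-concave marginals and each $T$. We also find the time up to which the learned process follows the true bridge (Theorem 3.1). No smoothness, strong convexity or compact support is assumed.
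- We prove that the information density of the bridge concentrates at scale $\sqrt d$ (Theorem 3.2).
- For any positive kernel, we bound the out-of-sample error by the empirical residual, simultaneously for all positive functions $g$ (Theorem 3.3).
- We identify what is learned below the threshold (Theorem 3.4). This includes $T=0$: on average, the optimal matching of two samples approximates a Schrödinger coupling with mutual information about $\log n$.

### 1.1 Related work

**Estimating potentials and bridges from samples.** Rigollet and Stromme [24] obtain parametric rates with constants exponential in $1/T$. Stromme [26] replaces these constants by covering numbers, and Pooladian and Niles-Weed [23] deduce bounds for path laws. Belomestny [3] obtains sup-norm rates on compact spaces, polynomial in $1/T$ under residual stability and complexity hypotheses. Leung, Okada and Wong [21] show that on $[0,1]^d$, with $d$ fixed, uniformly consistent estimation of $p$ is possible exactly when $nT^{d/2}\to\infty$. These results concern the worst case over a class of marginals. Our threshold is attained by each instance, and all constants are absolute.

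**Information thresholds.** That an average of known likelihood ratios needs about $e^{\mathrm{KL}}$ terms is the principle behind soft covering [15] and the theorem of Chatterjee and Diaconis [12]. We use their truncation. The principle requires concentration of the log-likelihood ratio, which we have to prove, and here the weights are unknown and fitted to the sample. The memorization time of diffusion models [5, 16] is the counterpart of Theorem 3.1(c). Transport under an information constraint appears in [2] and, for product sources, in [25]. Averaged minibatch plans are studied in [8].

**Log-concavity and concentration.** The logarithm of a log-concave density concentrates at scale $\sqrt d$ [7, 14]. This does not apply to $\pi^\star$, which approaches the graph of the Brenier map as $T\to0$ and is in general not log-concave. Our Proposition A.2 is a positive-noise relative of the Klartag–Kolesnikov inequality for the Jacobian of that map [18]. Its proof uses a dimensional Brascamp–Lieb inequality of the type proved in [9]. Chewi and Pooladian [13] applied Brascamp–Lieb and Cramér–Rao inequalities to the conditional laws of $\pi^\star$ to prove Hessian bounds.

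**Notations.** The letter $C$ and the symbols $\lesssim$ and $O(\cdot)$ refer to absolute constants unless stated otherwise. We write $\mu f=\int f\,d\mu$, and $\mathrm{clip}$ is the projection onto $[-1,1]$. Total variation takes values in $[0,1]$, and $\mathrm{TV}_t$ compares path laws restricted to $[0,t]$. For $(X,Y)\sim\pi^\star$, a subscript $x$ means conditioning on $X=x$, and
$$Kf(x)=\mathbb E_xf(Y),\qquad K^*u(y)=\mathbb E[u(X)\mid Y=y],$$
$$\mathcal E(u)=\mathbb E\,(u(X)-K^*u(Y))^2=\mu\big(u\,(u-KK^*u)\big).$$

## 2 Estimator based on the empirical residual

Let $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_n\sim\nu$ be independent, with empirical measures $\mu_n,\nu_n$. For a positive function $g$, set
$$\widehat D_g(x)=\frac1n\sum_j\frac{q(x,Y_j)}{g(Y_j)},\qquad \widehat{\mathcal C}[g](y)=\frac1n\sum_i\frac{q(X_i,y)}{\widehat D_g(X_i)},$$
$$\widehat{\mathcal R}(g)=\frac1n\sum_j\Big|\frac{\widehat{\mathcal C}[g](Y_j)}{g(Y_j)}-1\Big|.$$
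This is the empirical risk of [4], without clipping and with the relative loss $|v/u-1|$. Since $\widehat{\mathcal C}[cg]=c\,\widehat{\mathcal C}[g]$, the loss $(u-v)^2$ could be made small merely by shrinking $g$. The Sinkhorn solution has $\widehat{\mathcal R}=0$.

The fitted potentials are $\widehat D_g$ and $\widehat{\mathcal C}[g]$. We measure their error on and off the sample, up to the usual free constant:
$$\mathrm{err}(g)=\inf_{c>0}\bigg\{(\mu+\mu_n)\Big(1\wedge\Big|\log\frac{\widehat D_{cg}}{D^\star}\Big|\Big)+(\nu+\nu_n)\Big(1\wedge\Big|\log\frac{\widehat{\mathcal C}[cg]}{g^\star}\Big|\Big)\bigg\}.$$

The sampler of [4, 23] starts from a fresh point of $\mu$ and follows the drift
$$\nabla_z\log\sum_je^{-|z-Y_j|^2/(2(T-t))}/g(Y_j).$$
In continuous time its law $\widehat P_g$ is the mixture of Brownian bridges with endpoint law
$$\widehat\pi_g=\widehat p_g\cdot\mu\otimes\nu_n,\qquad \widehat p_g(x,y)=\frac{q(x,y)}{\widehat D_g(x)\,g(y)}.$$
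Its paths end at training points. We therefore compare it with the true bridge conditioned to end at those points,
$$P_n^\star=\frac1n\sum_jP^\star(\,\cdot\mid Z_T=Y_j),$$
whose endpoint law is $\pi_n^\star=p\cdot\mu\otimes\nu_n$. Since $\mathbb EP_n^\star=P^\star$, every estimator $\widehat g$ satisfies
$$\mathrm{TV}(\mathbb E\widehat P_{\widehat g},P^\star)\le\mathbb E\,\mathrm{TV}(\widehat P_{\widehat g},P_n^\star)=\mathbb E\,\mathrm{TV}(\widehat\pi_{\widehat g},\pi_n^\star).\tag{2.1}$$
We bound the larger quantity from above and the smaller one from below.

## 3 Main results

We use the following assumptions.

- **(Q)** The reference process is Brownian motion, so $q$ is the kernel of Section 1.
- **(LC)** The measures $\mu$ and $\nu$ have log-concave densities.

Let $\sigma_\mu^2$ and $\sigma_\nu^2$ be the traces of their covariance matrices. For $0\le t<T$, let $p_t$ be the density of $(Z_t,Z_T)$ under $P^\star$ with respect to the product of its marginals. Put
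$$\imath_t=\log p_t(Z_t,Z_T),\qquad I_t=\mathbb E\,\imath_t,\qquad\zeta_t=\frac{\log n-I_t}{\sqrt d},\qquad\Lambda=2+\frac{\sigma_\mu\sigma_\nu}{T}.$$
Thus $p_0=p$ and $I_0=I$.

**Theorem 3.1.** *Assume (Q) and (LC). Let $\widehat g$ be any positive estimator, and set*
$$\varepsilon_n=C\Lambda^{2/3}\big(e^{-\zeta_0/16}+\mathbb E\widehat{\mathcal R}(\widehat g)\big)^{1/3}.$$
*The following bounds hold for all $n$, $d$ and $T$.*

*(a) Upper bound:*
$$\mathbb E\big[\mathrm{err}(\widehat g)+\mathrm{TV}(\widehat P_{\widehat g},P_n^\star)\big]\le\varepsilon_n.$$

*(b) Lower bounds:*
$$\mathrm{TV}(\mathbb E\widehat P_{\widehat g},P^\star)\ge1-2e^{\zeta_0/8},\qquad\mathbb E\big[\mathrm{err}(\widehat g)+\widehat{\mathcal R}(\widehat g)\big]\ge1-15e^{\zeta_0/8}.$$

*(c) For $0<t<T$,*
$$1-2e^{\zeta_t/8}-\varepsilon_n\le\mathbb E\,\mathrm{TV}_t(\widehat P_{\widehat g},P^\star)\le3e^{-\zeta_t/16}+\varepsilon_n.$$

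*Moreover, $\mathbb E\widehat{\mathcal R}(g^\star)\lesssim e^{-\zeta_0/16}$.*

Let $\eta\in(0,1)$. The Sinkhorn solution, and the empirical risk minimizer over any class containing $g^\star$, have $\varepsilon_n\le\eta$ once
$$\log n\ge I+C\sqrt d\,\log(\Lambda/\eta).$$
Conversely, the distances in (2.1) are at least $1-\eta$ for every $\widehat g$ once
$$\log n\le I-8\sqrt d\,\log(2/\eta).$$
Above the threshold, part (c) says that the learned process follows the true bridge until $I_t$ reaches $\log n$, and is nearly singular to it afterwards. Section 4 shows that the window is of lower order than $I$ for all isotropic log-concave marginals and small $T$.

Theorem 3.1 rests on two results. The first is geometric.

**Theorem 3.2.** *Under (Q) and (LC), for every $0\le t<T$,*
$$\mathbb E\exp\Big(\pm\frac{\imath_t-I_t}{8\sqrt d}\Big)\le2.$$

The second needs neither (Q) nor (LC). It uses a weak Poincaré inequality with parameters $\kappa\ge1$ and $\theta\ge0$.

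- **(P)** $\mathrm{Var}_\mu(u)\le\kappa\,\mathcal E(u)+\theta$ for all measurable $u$ with $|u|\le1$.

Define
$$\delta_n^2=\int\min(1,p/n)\,d\pi^\star,\qquad\omega(\varepsilon)=\varepsilon\log^2(2+1/\varepsilon).$$

**Theorem 3.3.** *Let $q>0$ be any measurable kernel for which (1.3) has a positive finite solution. There is a random variable $\Delta>0$ with $\mathbb E\Delta\lesssim\delta_n$ such that, almost surely, for all positive $g$ and all $(\kappa,\theta)$ satisfying (P),*
$$\mathrm{err}(g)+\mathrm{TV}(\widehat\pi_g,\pi_n^\star)\lesssim\omega\big(\kappa(\widehat{\mathcal R}(g)+\Delta)+\theta\big).$$

Condition (P) always holds with arbitrarily small $\theta>0$, because
$$\mathrm{Var}_\mu(u)\le\iint(u(x)-K^*u(y))^2\,d\mu\,d\nu\le\kappa\,\mathcal E(u)+4\,(\mu\otimes\nu)(p<1/\kappa).$$
Also $\delta_n\to0$ by dominated convergence. Hence any estimator whose empirical residual tends to zero is consistent, with no assumption on tails, spectral gap or hypothesis class.

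*Sketch of proof of Theorem 3.1.* Complete proofs are in Appendices A–C.

**Step 1.** The law of $Y$ given $X=x$ is log-concave, so its negative log-density concentrates around its entropy $h(x)$. The difficulty is to show that $h(X)$ concentrates, since the chain $KK^*$ can mix arbitrarily slowly. We prove a Bochner-type inequality for $K$ and apply it to the solution of a Poisson equation. This gives a Poincaré inequality for the law of $h(X)$ with constant $2d$, and then Theorem 3.2. Since $\min(1,e^z)\le e^{z/(8\sqrt d)}$, it follows that
$$\mathbb E\min(1,e^{\imath_t}/n)\le2e^{-\zeta_t/8},\qquad\mathbb E\min(1,ne^{-\imath_t})\le2e^{\zeta_t/8}.\tag{3.1}$$

**Step 2.** We transfer (P) to the matrix $(p(X_i,Y_j))$ and test the marginal equations against clipped log-potentials. A small residual then forces $g/g^\star$ to be nearly constant at all but a few sample points. Those points contribute a sparse linear combination of kernel sections to $\widehat D_g$, and a VC bound controls it off the sample. This proves Theorem 3.3.

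**Step 3.** An isoperimetric inequality for $\mu$ gives (P) with $\kappa=C\Lambda^2/\theta$. The lower bounds follow from (3.1) and the pointwise bound $\widehat p_g(x,Y_j)\le n$. ∎

### 3.1 Below the threshold

For a horizon $S>0$, denote the corresponding objects by $\pi^S$, $I(S)$ and $\Lambda(S)$. If $\log n>32\sqrt d\log2$, define $T_n$ by
$$I(T_n)+32\sqrt d\,\log\Lambda(T_n)=\log n.\tag{3.2}$$
For $T\ge0$, let $\widehat\gamma$ be a measurably chosen minimizer of (1.1) with marginals $\mu_n,\nu_n$. It is the zero-residual plan when $T>0$ and an optimal matching when $T=0$. The law of a training pair drawn from it is $\bar\pi=\mathbb E\widehat\gamma$.

**Theorem 3.4.** *Assume (Q), (LC) and $\log n>32\sqrt d\log2$. Then (3.2) has a unique solution, and for every $T\in[0,T_n]$,*
$$\mathrm{KL}(\bar\pi\,\|\,\pi^{T_n})\lesssim\sqrt d\,\log\Lambda(T_n).$$
*Furthermore,*
$$\Big|\mathbb EW_2^2(\mu_n,\nu_n)-\int|x-y|^2\,d\pi^{T_n}\Big|\lesssim T_n\sqrt d\,\log\Lambda(T_n).$$

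To this accuracy, lowering the noise level below $T_n$ has no effect.

*Proof.* Center $\mu$ and $\nu$, which changes neither assertion, and put $m(\gamma)=\int\langle x,y\rangle\,d\gamma$. Consider the convex function
$$\Phi(\beta)=\max_\gamma\{\beta\, m(\gamma)-\mathrm{KL}(\gamma\|\mu\otimes\nu)\}.$$
The couplings form a weakly compact set on which $m$ is continuous, and the maximizer is unique. Hence $\Phi$ is $C^1$. So $I(1/\beta)=\beta\Phi'(\beta)-\Phi(\beta)$ is continuous, nondecreasing in $\beta$, and at most $\beta\sigma_\mu\sigma_\nu$. The left side of (3.2) therefore decreases continuously and strictly from $\infty$ to $32\sqrt d\log2$. This gives existence and uniqueness.

Write $S=T_n$, and let $p$ and $\delta_n$ refer to $\pi^S$. By (3.1) and (3.2), $\sqrt{\delta_n}\lesssim1/\Lambda(S)$.

The measure $p\cdot\mu_n\otimes\nu_n$ has mean $\pi^S$. By Lemma B.1, the sum of its two marginal errors in $\ell^1$ has mean at most $8\delta_n$. A nonnegative matrix can be rounded to a coupling at an $\ell^1$ cost of at most twice that sum [1, Lemma 7]. We obtain a coupling $\gamma'$ of $\mu_n,\nu_n$ with $\mathrm{TV}(\mathbb E\gamma',\pi^S)\le8\delta_n$.

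Both $\mathbb E\gamma'$ and $\pi^S$ couple $\mu$ and $\nu$. Log-concavity gives $\mathbb E|X|^4\lesssim\sigma_\mu^4$ and $\mathbb E|Y|^4\lesssim\sigma_\nu^4$ (Borell's lemma). By Cauchy–Schwarz,
$$|\mathbb E\,m(\gamma')-m(\pi^S)|\lesssim\sigma_\mu\sigma_\nu\sqrt{\delta_n}\lesssim S.\tag{3.3}$$

For couplings of $\mu_n,\nu_n$, the quantity $J(\gamma)=\mathrm{KL}(\gamma\|\mu_n\otimes\nu_n)$ lies in $[0,\log n]$. Since $\widehat\gamma$ maximizes $m-TJ$ and $T\le S$,
$$m(\widehat\gamma)-SJ(\widehat\gamma)\ge m(\gamma')-TJ(\gamma')-(S-T)J(\widehat\gamma)\ge m(\gamma')-S\log n.\tag{3.4}$$
Joint convexity gives $\mathrm{KL}(\bar\pi\|\mu\otimes\nu)\le\mathbb EJ(\widehat\gamma)$. As $\bar\pi$ and $\pi^S$ have the same marginals, (1.2) gives
$$\int\log p\,d\bar\pi=I(S)+\frac{m(\bar\pi)-m(\pi^S)}S.$$
Thus
$$0\le\mathrm{KL}(\bar\pi\|\pi^S)\le\mathbb EJ(\widehat\gamma)-I(S)-\frac{m(\bar\pi)-m(\pi^S)}S.\tag{3.5}$$
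By (3.3) and (3.4), the right side is at most $\log n-I(S)+C$. This proves the first bound.

For $T=0$, optimality and (3.3) give $m(\bar\pi)-m(\pi^S)\ge-CS$, while (3.5) gives $m(\bar\pi)-m(\pi^S)\le S(\log n-I(S))$. The left side of the second bound equals $2|m(\bar\pi)-m(\pi^S)|$. ∎

## 4 Examples

**Gaussian marginals.** Let $\mu=\nu=N(0,\mathrm{Id})$, fix $T$, and let $d\to\infty$. Under $\pi^\star$ the coordinate pairs are independent Gaussians with correlation $\rho$, where $\rho/(1-\rho^2)=1/T$. Hence
$$e^I=(1-\rho^2)^{-d/2},\qquad\iint p^2\,d\mu\,d\nu=e^{2I}.$$
Requiring $n$ to exceed the second moment of $p$ would therefore square the critical sample size. At $T=1$ the two sizes are about $1.272^d$ and $1.618^d$.

The maximal correlation is $\rho$, so (P) holds with $\kappa=(1-\rho^2)^{-1}$ and $\theta=0$. By Theorem 3.3 and (3.1), the distances (2.1) for the Sinkhorn solution tend to zero when $\zeta_0\to\infty$. By (C.1) below and the central limit theorem for $\imath_0$, they do so only then. The order $\sqrt d$ of the window is therefore optimal.

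If $\log n=\alpha d$ with $\alpha>0$ fixed, then $T_n\to e^{-2\alpha}/\sqrt{1-e^{-2\alpha}}$. The relative entropy in Theorem 3.4 is then $O_\alpha(\sqrt d\log d)$, whereas bridges at two distinct fixed horizons are at relative entropy of order $d$.

**Isotropic marginals.** The size of the threshold is the same for all isotropic pairs, up to a factor $C^d$.

**Proposition 4.1.** *Assume (Q) and (LC), with both marginals centered and of identity covariance. For $T\le1$,*
$$I=\frac d2\log\frac1T+O(d).$$

Here $\Lambda=2+d/T$. For all $T$ below an absolute constant and any fixed accuracy, the critical value of $\log n$ is therefore $I\,(1+O(d^{-1/2}\log2d))$, uniformly in the marginals.

*Proof.* We use the coordinate $x+y$, as in [11]. Let $N=X+Y+\sqrt T\,G$ with $G$ an independent standard Gaussian. Let $Y'$ be a conditionally independent copy of $Y$ given $N$. By data processing and the Gaussian channel bound, $(X,Y')$ has mutual information at most $\frac d2\log(1+4/T)$. Also
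$$\mathbb E\langle X,Y-Y'\rangle=\mathbb E\operatorname{tr}\mathrm{Cov}(X,Y\mid N)\le\tfrac14\mathbb E\operatorname{tr}\mathrm{Cov}(X+Y\mid N)\le dT/4.$$
Optimality in (1.1) gives $I\le\frac d2\log(1+4/T)+d/4$.

For the lower bound, (1.2) and (1.3) show that the conditional density $e^{-U_x}$ of $Y$ satisfies $TU_x(y)=\Psi(y)-\langle x,y\rangle+c(x)$, with $\Psi$ closed and convex. Let $y'=\mathrm{prox}_\Psi(x+y)$. Then $x+y-y'\in\partial\Psi(y')$, so
$$T\,(U_x(y)-U_x(y'))\ge|y-y'|^2.$$
By (A.1) below, $\mathbb E|Y-\mathrm{prox}_\Psi(X+Y)|^2\le dT$. Together with $\mathbb E|X+Y|^2\le4d$, this bounds the differential entropy of $(X,Y)$ by $\frac d2\log(8\pi e)+\frac d2\log(2\pi eT)$. Isotropic log-concave densities are bounded by $C^d$ [19], so both marginal entropies are at least $-Cd$. Subtracting the joint entropy from their sum proves the claim. ∎

## 5 Conclusion

For log-concave marginals, the empirical Schrödinger system resolves about $\log n$ units of information between the endpoints. If the bridge needs fewer, any accurate solver recovers it. If it needs more, the averaged empirical plan approximates a noisier bridge.

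Three limitations remain. The lower bounds concern the potentials and samplers of Section 2, and do not exclude better methods in parametric models. Theorem 3.4 describes training pairs, not the sampler started from a fresh point. Finally, we do not know whether the factor $\log\Lambda$ must multiply $\sqrt d$ in the window.

## A Concentration of the information density

We use Prékopa's theorem, that marginals of log-concave functions are log-concave. We also use the following bounds [14]. If $Z$ has a log-concave density $e^{-U}$ on $\mathbb R^d$, then
$$\mathbb EU(Z)\le\inf U+d,\qquad\mathbb Ee^{\lambda(U(Z)-\mathbb EU(Z))}\le\frac{e^{-\lambda d}}{(1-\lambda)^d}\le e^{d\lambda^2}\quad(|\lambda|\le\tfrac12).\tag{A.1}$$

Rescale so that $T=1$. Write $\nu=e^{-V}$ and $p(x,y)=e^{\langle x,y\rangle-\varphi(x)-\psi(y)}$. By (1.3),
$$\varphi(x)=\log\int e^{\langle x,y\rangle-\psi(y)}\nu(dy),\qquad\psi(y)=\log\int e^{\langle x,y\rangle-\varphi(x)}\mu(dx).$$
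Both functions are convex, so the conditional laws of $\pi^\star$ are log-concave.

Fix $\sigma\ge0$ and let $Y_\sigma=Y+\sigma G$, with $G$ an independent standard Gaussian. Its conditional density $e^{-U_x}$ given $X=x$ is log-concave. Set
$$\Xi_\sigma=U_X(Y_\sigma),\qquad h(x)=\mathbb E_x\Xi_\sigma.$$

In the next two statements, $\mu$ and $\nu$ have compact supports. Then $\varphi$ and $\psi$ are smooth, and their Hessians are the positive definite conditional covariance matrices. All $x$-derivatives of $U_x(z)$ of positive order are bounded uniformly in $z$. Differentiating under the integral shows that $h$, and $Kf$ for bounded $f$, are smooth, with
$$\nabla Kf=\mathrm{Cov}_x(Y,f(Y)),\qquad\nabla h=\mathrm{Cov}_x(Y,\Xi_\sigma),\qquad\nabla^2\varphi=\mathrm{Cov}_x(Y).\tag{A.2}$$
Write $\Gamma_\psi f=\langle(\nabla^2\psi)^{-1}\nabla f,\nabla f\rangle$, and define $\Gamma_\varphi$ in the same way.

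**Lemma A.1.** *For smooth $f$, every $x$, and every $\tau\in\mathbb R$,*
$$\mathrm{Var}_x\big(f(Y)+\tau\,\Xi_\sigma\big)\le K\Gamma_\psi f(x)+\tau^2d.$$

For $\sigma=0$ this is a form of the dimensional Brascamp–Lieb inequality in [9, Section 4]. The proof below allows nonsmooth $V$ and covers $\sigma>0$.

*Proof.* Let $\eta>0$ and $\ell=\Gamma_\psi f+\eta$. At $s=0$, the function
$$(y,s)\mapsto\psi(y)+sf(y)+s^2\ell(y)/2$$
has a positive definite Hessian, since its Schur complement is $\eta$. By compactness it is convex on $\operatorname{supp}\nu\times(-s_0,s_0)$ for some $s_0>0$. Define $U(z,s)$ by
$$e^{-U(z,s)}=e^{-U_x(z)}\,\mathbb E_x\big[e^{-sf(Y)-s^2\ell(Y)/2}\mid Y_\sigma=z\big].$$
It is jointly convex, directly if $\sigma=0$ and by Prékopa's theorem if $\sigma>0$.

Put $\lambda=1+\tau s$. The perspective $(z,s)\mapsto\lambda U(z/\lambda,s/\lambda)$ is convex for small $|s|$. Prékopa's theorem and a change of variables show that
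$$s\mapsto d\log\lambda+\log\int e^{-\lambda U(z,s/\lambda)}\,dz\tag{A.3}$$
is concave near zero. Set
$$\bar f(z)=\mathbb E_x[f(Y)\mid Y_\sigma=z],$$
$$\bar\ell(z)=\mathbb E_x[\ell(Y)\mid Y_\sigma=z]-\mathrm{Var}_x(f(Y)\mid Y_\sigma=z).$$
Since $f$ and $\ell$ are bounded on $\operatorname{supp}\nu$, we have, uniformly in $z$,
$$\lambda U(z,s/\lambda)=U_x+s(\tau U_x+\bar f)+\tfrac{s^2}2\bar\ell+o(s^2).$$
By (A.1), $\Xi_\sigma$ has exponential moments given $X=x$. The coefficient of $s^2/2$ in (A.3) is therefore
$$-d\tau^2+\mathrm{Var}_x\big(\tau\Xi_\sigma+\bar f(Y_\sigma)\big)-\mathbb E_x\bar\ell(Y_\sigma).$$
By the law of total variance, this equals $-d\tau^2+\mathrm{Var}_x(\tau\Xi_\sigma+f(Y))-K\ell(x)$. Concavity makes it nonpositive. Let $\eta\to0$. ∎

**Proposition A.2.** *For every smooth $F:\mathbb R\to\mathbb R$,*
$$\mathrm{Var}_\mu\big(F(h)\big)\le2d\;\mu\big(F'(h)^2\big).$$

*Proof.* Projecting a square-integrable variable $\Theta$ onto affine functions of $Y$ gives
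$$\mathrm{Cov}_x(Y,\Theta)^\top\mathrm{Cov}_x(Y)^{-1}\mathrm{Cov}_x(Y,\Theta)\le\mathrm{Var}_x\Theta.$$
At a given $x$, apply this to $\Theta=f(Y)+\tau\Xi_\sigma$ with $\tau=2F'(h(x))$. By (A.2) and Lemma A.1,
$$\Gamma_\varphi\big(Kf+2F(h)\big)\le K\Gamma_\psi f+4d\,F'(h)^2.\tag{A.4}$$
The same two inequalities, with $\tau=0$ and the marginals exchanged, give for smooth $u$
$$\Gamma_\psi(K^*u)(y)\le\mathrm{Var}(u(X)\mid Y=y)\le K^*\Gamma_\varphi u(y).$$
After integration,
$$\nu\big(\Gamma_\psi(K^*u)\big)\le\mathcal E(u)\le\mu(\Gamma_\varphi u).\tag{A.5}$$

Let $w=F(h)-\mu F(h)$. On the supports $p$ is bounded below, so $KK^*$ satisfies Doeblin's condition and $u=\sum_{k\ge0}(KK^*)^kw$ converges uniformly on $\operatorname{supp}\mu$. It solves $u=w+KK^*u$, and this formula extends $u$ to a smooth function. Expanding the quadratic form gives
$$\mathcal E(u+w)=\mathcal E(u)+2\mu(w^2)+\mathcal E(w)\ge\mathcal E(u)+2\mu(w^2).$$
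On the other hand $u+w=K(K^*u)+2w$. Applying (A.5), then (A.4), then (A.5) again,
$$\mathcal E(u+w)\le\nu\big(\Gamma_\psi(K^*u)\big)+4d\,\mu\big(F'(h)^2\big)\le\mathcal E(u)+4d\,\mu\big(F'(h)^2\big).$$
The term $\mathcal E(u)$, which depends on the mixing time, cancels between the last two displays. ∎

*Proof of Theorem 3.2.* We first show that, for every $\sigma\ge0$,
$$\mathbb E\exp\Big(\pm\frac{\Xi_\sigma-\mathbb E\Xi_\sigma}{2\sqrt d}\Big)\le2.\tag{A.6}$$

*Compact supports.* Let $M(\lambda)=\mu(e^{\lambda(h-\mu h)})$. Proposition A.2 with $F(z)=e^{\lambda z/2}$ gives
$$(1-d\lambda^2/2)\,M(\lambda)\le M(\lambda/2)^2.$$
Iterate from $\lambda=\pm1/(2\sqrt d)$, and use $M(2^{-k}\lambda)^{2^k}\to1$. This yields
$$M(\lambda)\le\prod_{k\ge0}(1-4^{-k}/8)^{-2^k}\le e^{2/7}.$$
Applying (A.1) conditionally on $X$ bounds the left side of (A.6) by $e^{1/4+2/7}<2$.

*General supports.* Let $\mu^k,\nu^k$ be the marginals conditioned on the ball of radius $k$, and let $\pi^k$ be their Schrödinger coupling. Let $\mathcal S(\gamma)$ be the mutual information of $\gamma$ minus $\int\langle x,y\rangle\,d\gamma$. Since $\varphi\in L^1(\mu)$ and $\psi\in L^1(\nu)$,
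$$\mathrm{KL}(\pi^k\|\pi^\star)=\mathcal S(\pi^k)+\mu^k\varphi+\nu^k\psi+o(1)=\mathcal S(\pi^k)-\mathcal S(\pi^\star)+o(1).$$
Take $(X,Y)\sim\pi^\star$ and replace each variable that falls outside the ball by an independent draw from $\mu^k$ or $\nu^k$. The result couples $\mu^k$ and $\nu^k$, has mutual information at most $I$, and converges to $(X,Y)$ in $L^2$. Since $\pi^k$ minimizes $\mathcal S$ among such couplings, $\limsup\mathcal S(\pi^k)\le\mathcal S(\pi^\star)$. Hence $\pi^k\to\pi^\star$ in total variation.

The densities of $X$ and of $(X,Y_\sigma)$ therefore converge in $L^1$, and the corresponding variables $\Xi_\sigma^k$ converge in law to $\Xi_\sigma$. Tightness and (A.6) for $\Xi_\sigma^k$ show that their means are bounded and that they are uniformly integrable. So the means converge, and Fatou's lemma gives (A.6).

*The information density.* We have $\imath_0=V(Y)-\Xi_0$. For $t>0$, write $Z_t=(1-t)X+tY_\sigma$ with $\sigma^2=(1-t)/t$. By the Markov property, the law of $Y$ given $Z_t$ equals its law given $(X,Y_\sigma)$. Bayes' formula gives
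$$\imath_t=V(Y)-\Xi_0+\Xi_\sigma-|G|^2/2+\text{const}.$$
By (A.1) and (A.6), each of these four variables, once centered, has exponential moments at most $2$ at $\pm1/(2\sqrt d)$. Hölder's inequality with four equal exponents finishes the proof. ∎

## B Uniform control of the error by the empirical risk

We identify vectors in $\mathbb R^n$ with functions on the samples. Write $p_{ij}=p(X_i,Y_j)$ and
$$K_nv=\frac1n\sum_jp(\cdot,Y_j)v_j,\qquad K_n^*u=\frac1n\sum_ip(X_i,\cdot)u_i,$$
$$r=K_n1,\qquad r^*=K_n^*1.$$
The function $H(z)=\max_{|u|\le1}(2uz-u^2)$ is $2$-Lipschitz and vanishes at zero. Its maximizer is $\mathrm{clip}(z)$. Define
$$\begin{aligned}\Delta_0={}&(\mu+\mu_n)|r-1|+(\nu+\nu_n)|r^*-1|\\&+\sup_{v\in[-1,1]^n}|(\mu_n-\mu)H(K_nv)|+\sup_{\|u\|_\infty\le1}|(\nu_n-\nu)(K^*u)^2|.\end{aligned}$$

**Lemma B.1.** *Each of $\mu|r-1|$, $\mu_n|r-1|$, $\nu|r^*-1|$ and $\nu_n|r^*-1|$ has mean at most $4\delta_n$. Moreover $\mathbb E\Delta_0\lesssim\delta_n$ and $\mathbb E\widehat{\mathcal R}(g^\star)\le8\delta_n$.*

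*Proof.* Let $\xi_j$ be independent random signs. Split $p$ according to whether $p\le n$. Using the second moment for the first part and the first moment for the other,
$$\mathbb E\int\Big|\frac1n\sum_j\xi_jp(x,Y_j)\Big|\,\mu(dx)\le\delta_n+\delta_n^2\le2\delta_n.\tag{B.1}$$
The same holds with the samples exchanged. Symmetrization and independence of the two samples give the first claim.

The integral in (B.1) equals $\sup_u|\frac1n\sum_j\xi_jK^*u(Y_j)|$. Likewise,
$$\sup_v\Big|\frac1n\sum_i\xi_iK_nv(X_i)\Big|=\frac1n\sum_j\Big|\frac1n\sum_i\xi_ip_{ij}\Big|,$$
which has mean at most $2\delta_n$. Symmetrization and the contraction principle [20, Theorem 4.12] now bound the means of both suprema in $\Delta_0$ by $C\delta_n$. For the first supremum, condition on the $Y$-sample.

Finally, $\widehat p_{g^\star}=p/r$ gives $\widehat{\mathcal R}(g^\star)\le\mu_n|r-1|+\nu_n|r^*-1|$. ∎

**Lemma B.2.** *Assume (P). For $u,v\in[-1,1]^n$, put $Q=n^{-2}\sum_{ij}p_{ij}(u_i-v_j)^2$. Then*
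$$\mathrm{Var}_{\nu_n}(v)\lesssim\kappa(Q+\Delta_0)+\theta.$$

*Proof.* Let $\bar u=\mathrm{clip}(K_nv)$, $\bar v=K^*\bar u$, and
$$Q'=\iint p(x,y)\,(\bar u(x)-v(y))^2\,\mu(dx)\,\nu_n(dy).$$
Expanding the squares gives
$$Q\ge\nu_n(v^2)-\mu_nH(K_nv)-\Delta_0,\qquad Q'\le\nu_n(v^2)-\mu H(K_nv)+\Delta_0.$$
Hence $Q'\le Q+3\Delta_0$. Integrating first in $x$, we also have
$$Q'=\nu_n\big((v-\bar v)^2\big)+\nu_n\big(K^*(\bar u^2)-\bar v^2\big),$$
and both terms are nonnegative.

For $|f|\le1$ we have $|(\nu_n-\nu)K^*f|=|\mu(f(r-1))|\le\Delta_0$. Together with the last supremum in $\Delta_0$, this shows that the second term equals $\mathcal E(\bar u)+O(\Delta_0)$. It also shows that $\mathrm{Var}_{\nu_n}(\bar v)=\mathrm{Var}_\nu(\bar v)+O(\Delta_0)$. By (P),
$$\mathrm{Var}_\nu(\bar v)\le\mathrm{Var}_\mu(\bar u)\le\kappa(Q'+C\Delta_0)+\theta.$$
It remains to use $\mathrm{Var}_{\nu_n}(v)\le2Q'+2\mathrm{Var}_{\nu_n}(\bar v)$. ∎

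For a vector $b$, or a function evaluated on the relevant sample, put
$$[b]=\sup_{0<s\le1}\frac sn\,\#\{j:|b_j|>s\}.$$
Then $[b+b']\le2[b]+2[b']$. Integrating over $s$ shows that $[b]\le\varepsilon$ implies $\frac1n\sum_j(1\wedge|b_j|)\lesssim\omega(\varepsilon)$. The next lemma gives the same conclusion off the sample.

**Lemma B.3.** *There is a random variable $\Delta>\Delta_0$ with $\mathbb E\Delta\lesssim\delta_n$ for which the following holds almost surely. Let $b\in\mathbb R^n$ and $a=\log K_n(e^b)$. If $\max([a],[b],\Delta)\le\varepsilon$, then*
$$\mu(1\wedge|a|)\lesssim\omega(\varepsilon).$$
*The same holds with the samples exchanged.*

*Proof.* We use the relative VC inequality [10, Theorem 5.1] in the following form. Suppose a class of sets has at most $N$ traces on any $2n$ points. Then, with probability at least $1-\alpha$, all its members satisfy
$$\mu(A)\le2\mu_n(A)+\frac4n\log\frac{4N}\alpha.$$

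Condition on the $Y$-sample. Let $\mathcal A_k$ consist of the sets $\{|f|>1\}$, where $f$ is a linear combination of $k$ of the functions $p(\cdot,Y_j)$. As $f$ ranges over a $k$-dimensional space, the sets $\{f>1\}$ have VC dimension at most $k$. By Sauer's lemma, $\mathcal A_k$ has
$$N\le\binom nk(2en/k)^{2k}\le(2en/k)^{3k}.$$
Take $\alpha=2^{-k}e^{-z}$, sum over $k$, and integrate over $z>0$. We obtain a random variable $\chi\ge1$ with $\mathbb E\chi\lesssim1$ such that
$$\mu(A)\le2\mu_n(A)+C\frac kn\log\frac{2en}k+\frac\chi n\qquad(A\in\mathcal A_k,\ 1\le k\le n).\tag{B.2}$$
Define $\chi^*$ symmetrically, and let $\Delta=\Delta_0+(\chi+\chi^*)/n$. Since $\pi^\star(p\ge1/2)\ge1/2$, we have $1/n\le4\delta_n^2\le4\delta_n$. Thus $\mathbb E\Delta\lesssim\delta_n$.

We may assume $\varepsilon\le1$. For $s\in[\varepsilon,1]$, set
$$f=\frac1n\sum_{j:\,|b_j|>s}(e^{b_j}-1)\,p(\cdot,Y_j).$$
This sum has at most $n\varepsilon/s$ terms. On the set $\{|r-1|\le s\}$,
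$$|e^a-1-f|\le|r-1|+2sr\le5s.$$
The complement of that set has measure at most $\varepsilon/s$ under both $\mu$ and $\mu_n$. Since $[a]\le\varepsilon$, it follows that $\mu_n(|f|>7s)\le2\varepsilon/s$. By (B.2),
$$\mu(|e^a-1|>12s)\le\mu(|f|>7s)+\frac\varepsilon s\lesssim\frac\varepsilon s\log\frac{2es}\varepsilon.$$
Integrate over $s$ and use $1\wedge|a|\le2(1\wedge|e^a-1|)$. ∎

*Proof of Theorem 3.3.* Put $\varepsilon=\kappa(\widehat{\mathcal R}(g)+\Delta)+\theta$. Rescale $g$ so that $b_j=\log(g^\star/g)(Y_j)$ has median zero. Define
$$a=\log\frac{\widehat D_g}{D^\star}=\log K_n(e^b),\qquad c=\log\frac{\widehat{\mathcal C}[g]}{g^\star}=\log K_n^*(e^{-a}),$$
and let $a_i=a(X_i)$ and $\varrho_j=\widehat{\mathcal C}[g](Y_j)/g(Y_j)$. The matrix $\widehat p_g(X_i,Y_j)=p_{ij}e^{b_j-a_i}$ has row averages $1$ and column averages $\varrho_j$.

Fix $s\in(0,1]$, and let $u_i=\mathrm{clip}(a_i/s)$ and $v_j=\mathrm{clip}(b_j/s)$. Then
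$$\frac1{n^2}\sum_{ij}p_{ij}(e^{b_j-a_i}-1)(v_j-u_i)=\nu_n((\varrho-r^*)v)-\mu_n((1-r)u)\le\widehat{\mathcal R}(g)+\Delta_0.$$
The last two factors of each summand have the same sign. Since $|b_j-a_i|\ge s|v_j-u_i|$ and $s|v_j-u_i|\le2$,
$$|e^{b_j-a_i}-1|\ge1-e^{-s|v_j-u_i|}\ge s|v_j-u_i|/3.$$
Thus $Q\le3(\widehat{\mathcal R}(g)+\Delta_0)/s$.

Zero is a median of $v$, so Lemma B.2 gives
$$\nu_n(v^2)\le2\mathrm{Var}_{\nu_n}(v)\lesssim\varepsilon/s.$$
Summing $u_i^2\le2(u_i-v_j)^2+2v_j^2$ against $p_{ij}/n^2$ gives
$$\mu_n(u^2)\le2Q+2\nu_n(v^2)+3\Delta_0\lesssim\varepsilon/s.$$
As $s$ was arbitrary, $[a]+[b]\lesssim\varepsilon$.

Next, $c(Y_j)=\log\varrho_j-b_j$, and Markov's inequality gives $[\log\varrho]\le2\widehat{\mathcal R}(g)$. Hence $[c]\lesssim\varepsilon$ as well. Apply Lemma B.3 to $(b,a)$ and, with the samples exchanged, to $(-a,c)$. Together with the in-sample bounds, this yields $\mathrm{err}(g)\lesssim\omega(\varepsilon)$. Finally,
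$$\begin{aligned}\mathrm{TV}(\widehat\pi_g,\pi_n^\star)&=\iint(1-e^{b-a})_+\,p\,d\mu\,d\nu_n\\&\le\nu_n(1\wedge|b|)+\mu(1\wedge|a|)+\Delta_0\lesssim\omega(\varepsilon).\qquad∎\end{aligned}$$

## C Proof of the threshold theorem

**Lemma C.1.** *Under (Q) and (LC), condition (P) holds for every $\theta\in(0,1]$ with $\kappa=C\Lambda^2/\theta$.*

*Proof.* The isoperimetric inequality of [17, 6] states that
$$\mu|f-\mu f|\lesssim\sigma_\mu\,\mu|\nabla f|$$
for log-concave $\mu$ and bounded $f$ that are locally Lipschitz in the interior of its support.

Let $|u|\le1$, $v=K^*u$ and $f=Kv$. The Laplace transform defining $D^\star$ is finite $\mu$-almost everywhere, hence throughout that interior by convexity. So $f$ is smooth there, with $\nabla f=T^{-1}\mathrm{Cov}_x(Y,v(Y))$. Since $\mathbb E\,\mathrm{Var}(v(Y)\mid X)\le\mathcal E(u)$, Cauchy–Schwarz gives
$$\mu|\nabla f|\le\frac{\sigma_\nu}T\sqrt{\mathcal E(u)},\qquad\mu|u-f|\le\sqrt{\mathcal E(u)}.$$
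Therefore
$$\mathrm{Var}_\mu(u)\le\mu|u-\mu u|\le C\Lambda\sqrt{\mathcal E(u)}\le C^2\Lambda^2\mathcal E(u)/\theta+\theta.\qquad∎$$

*Proof of Theorem 3.1.* By (3.1), $\delta_n\le\sqrt2\,e^{-\zeta_0/16}$. The bound on $\mathbb E\widehat{\mathcal R}(g^\star)$ follows from Lemma B.1.

(a) Apply Theorem 3.3 and Lemma C.1 with $\theta=\Lambda(\widehat{\mathcal R}(g)+\Delta)^{1/2}$. If $\theta\le1$, we get
$$\mathrm{err}(g)+\mathrm{TV}(\widehat\pi_g,\pi_n^\star)\lesssim\omega(\theta)\lesssim\theta^{2/3}.$$
If $\theta>1$, the final bound holds because the left side is at most $5$. It is thus valid for all $g$ simultaneously. Take $g=\widehat g$ and apply Jensen's inequality.

(b) Since $\widehat p_g(x,Y_j)\le n$, we have $\mathbb E\widehat\pi_{\widehat g}\le n\,\mu\otimes\nu$. Hence
$$\mathrm{TV}(\mathbb E\widehat P_{\widehat g},P^\star)\ge1-\iint\min(n,p)\,d\mu\,d\nu=1-\mathbb E\min(1,ne^{-\imath_0}),\tag{C.1}$$
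and (3.1) gives the first claim.

For the second claim, fix $g$ and $c>0$. Let $A$ be the set of indices $i$ with $|\log(\widehat D_{cg}/D^\star)(X_i)|\le1$. Let $B$ be the set of indices $j$ with $|\log(\widehat{\mathcal C}[cg]/g^\star)(Y_j)|\le1$. The matrix
$$\gamma_{ij}=\frac{q(X_i,Y_j)}{n^2\,\widehat D_{cg}(X_i)\,\widehat{\mathcal C}[cg](Y_j)}$$
has column sums $1/n$. It lies at $\ell^1$ distance $\widehat{\mathcal R}(g)$ from the matrix $n^{-2}\widehat p_g(X_i,Y_j)$, which has row sums $1/n$. On $A\times B$ it is bounded by $n^{-2}\min(n,e^2p_{ij})$. Therefore
$$1-\mu_n(A^c)-\nu_n(B^c)-\widehat{\mathcal R}(g)\le\gamma(A\times B)\le\frac{e^2}{n^2}\sum_{ij}\min(n,p_{ij}).$$
The infimum over $c$ of $\mu_n(A^c)+\nu_n(B^c)$ is at most $\mathrm{err}(g)$. By (3.1), the right side has mean at most $2e^2e^{\zeta_0/8}\le15e^{\zeta_0/8}$.

(c) By the Markov property, the restriction of $P_n^\star$ to $[0,t]$ has density $r_t(Z_t)$ with respect to $P^\star$, where $r_t=\frac1n\sum_jp_t(\cdot,Y_j)$. The first claim of Lemma B.1, applied to $p_t$, and (3.1) give
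$$\mathbb E\,\mathrm{TV}_t(P_n^\star,P^\star)\le2\big(\mathbb E\min(1,e^{\imath_t}/n)\big)^{1/2}\le3e^{-\zeta_t/16}.$$
Since $\min(1,r_t)\le\sum_j\min(1,p_t(\cdot,Y_j)/n)$, we also have
$$1-\mathbb E\,\mathrm{TV}_t(P_n^\star,P^\star)\le\mathbb E\min(1,ne^{-\imath_t})\le2e^{\zeta_t/8}.$$
Part (a) and the triangle inequality complete the proof. ∎
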